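# A conditional lower bound for polynomial-time variable selection in canonical discriminant analysis when the dimension is close to the sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how far the kick-one-out (KOO) method in canonical discriminant analysis can be improved when the dimension $p$ is close to the sample size $n$ and the number of true variables may diverge. The populations are normal with a bounded Mahalanobis distance, and the gap is the smallest loss of squared distance caused by deleting one true variable. The KOO method is consistent when the gap is of larger order than $\log n/(n-p)$. We prove that, for any $\varepsilon>0$ and $3n/4\le p<n$, no polynomial-time method improves this rate by a factor $n^{\varepsilon}$. We also prove that none is consistent for a fixed gap when $p\ge n+n^{\varepsilon}$. Both statements assume the hardness of homogeneous continuous learning with errors, which follows from the worst-case quantum hardness of standard lattice problems. The hard populations are not sparse, but they have at least $n^{1-\varepsilon}$ redundant variables, all of which are independent noise. For populations with such redundant variables and $p\le n+n^{1-\varepsilon}/2$, an exhaustive search is consistent down to the gap $n^{-1+15\varepsilon}$. Hence the barrier is computational.

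## 1 Introduction

Canonical discriminant analysis (CDA) deals with $q+1$ populations $N_p(\boldsymbol\mu^{(i)},\boldsymbol\Sigma)$ that share a positive definite covariance matrix. We draw $n_i$ observations from the $i$-th population, put $n=\sum_i n_i$, and collect the observations in an $n\times p$ matrix $\boldsymbol X$. The number $q$ is fixed throughout. With $\bar{\boldsymbol\mu}=n^{-1}\sum_i n_i\boldsymbol\mu^{(i)}$, define

$$
\boldsymbol\Omega=\frac1n\sum_{i=1}^{q+1}n_i(\boldsymbol\mu^{(i)}-\bar{\boldsymbol\mu})(\boldsymbol\mu^{(i)}-\bar{\boldsymbol\mu})',\qquad
\delta_j=\mathrm{tr}(\boldsymbol\Omega_{jj}\boldsymbol\Sigma_{jj}^{-1})\quad(j\subset\omega=\{1,\dots,p\}),
$$

and write $\delta=\delta_\omega$. The true model $j_*$ is the smallest $j$ with $\delta_j=\delta$. It consists of the variables that appear in the population discriminant functions (Fujikoshi, 1982). The other variables are called redundant. We call

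$$
\tau_*=\min_{l\in j_*}\,(\delta-\delta_{\omega\setminus\{l\}})
$$

the gap.

The KOO method of Zhao *et al.* (1986) and Nishii *et al.* (1988) retains a variable if deleting it from the full model increases an information criterion. Oda *et al.* (2019) proved its consistency in CDA when $p/n\to c<1$, the size of $j_*$ is fixed, and the gap stays away from zero. They left diverging true models and the case $p>n$ for future work. Further consistency results for KOO methods were given by Fujikoshi (2022).

Each KOO statistic has only about $n-p$ residual degrees of freedom, so the method deteriorates as $p$ approaches $n$. This seems wasteful when many variables are redundant, since deleting them would restore the lost degrees of freedom. One might hope to recover the loss by stepwise deletion, screening or regularization. For sparse models satisfying irrepresentability-type conditions, penalized methods indeed work even when $p>n$ (Kolar and Liu, 2015; Gaynanova and Kolar, 2015).

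Computational lower bounds are known for the related problem of sparse regression. Zhang *et al.* (2014) and Gao and Aragam (2025) treated worst-case fixed designs, and Gupte *et al.* (2024) derived hardness results from lattice problems. The results closest to ours are those of Kelner *et al.* (2024) and Buhai *et al.* (2024). They used a normal covariance matrix with one small eigenvalue, together with a conjecture on sparse principal component analysis, to obtain hardness when $n$ is of smaller order than both $p$ and the squared sparsity. To our knowledge, no earlier result shows that the efficiently attainable rate is governed by $n-p$.

The aim of this paper is to prove such a result under a standard cryptographic assumption. Suppose that $n-p$ is about $n^{\kappa}$, $0<\kappa<1$, and that the redundant variables are independent noise and number at least $n^{1-\varepsilon}$. Up to factors $n^{O(\varepsilon)}$, we show the following:

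- The KOO method is consistent for a gap of $n^{-\kappa}$.
- No polynomial-time method is consistent for a smaller gap.
- An exhaustive search is consistent for a gap of $n^{-1}$.

The second statement is the main result. Its hard populations have about $\min(n,p)$ true variables, so it complements the sparse lower bounds above.

Our proof is a reduction from the problem introduced by Bruna *et al.* (2021). Two of its ingredients are known. That problem can be viewed as finding a vector planted in a random subspace (see Zadik *et al.*, 2022), and passing to the orthogonal complement turns a planted vector into a direction of small variance (Bandeira *et al.*, 2020). The new step is to produce more than $p$ observations, with the correct group means, without knowing the planted vector.

Section 2 defines the methods, the classes of populations and the hardness assumption. Section 3 contains the lower bound, and section 4 compares it with two upper bounds. Most proofs are given in the Appendix.

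## 2 Preliminaries

First, we define two selection methods. Let $\boldsymbol W$ and $\boldsymbol T$ be the within-groups and total matrices of sums of squares and products. For $l\in j$ and $j'=j\setminus\{l\}$, put

$$
F(l\,|\,j)=\frac{|\boldsymbol T_{jj}|\,|\boldsymbol W_{j'j'}|}{|\boldsymbol W_{jj}|\,|\boldsymbol T_{j'j'}|}-1 .
$$

The KOO method based on the generalized information criterion with penalty $(n/q)\log(1+\beta)$ is

$$
\hat j_{\rm KOO}=\{l\in\omega\mid F(l\,|\,\omega)>\beta\}.
$$

Given $t>0$, the exhaustive method $\hat j_{\rm EX}$ selects a largest $j$ such that

$$
\#(j)\le p-t\quad\text{and}\quad F(l\,|\,j)>\beta\ \text{ for all } l\in j. \tag{1}
$$

Validating every candidate model by tests of this type is in the spirit of Misra *et al.* (2020).

Next, for $0<\tau\le1$ and $0<t\le p$, we consider three assumptions on the populations.

**A1.** $\lambda_{\min}(\boldsymbol\Sigma)\ge1$ and $\delta\le1$.

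**A2.** $\tau_*\ge\tau$.

**A3.** At least $t$ variables are redundant, and every redundant variable is uncorrelated with all other variables.

Let $\mathcal P(\tau)$ be the class satisfying A1 and A2, and let $\mathcal P(\tau,t)$ be the subclass that also satisfies A3. For fixed $\tau$, A1 and A2 contain the two assumptions of Oda *et al.* (2019). We do not require $\boldsymbol\Omega$ to have rank $q$. Our hard populations have rank one, which is full rank for two groups.

The quantities $p,n_i,\tau,t,\beta$ may depend on $n$, and we take $p$ and $n_i$ to be computable in time polynomial in $n$. A method is called consistent over a class if the infimum of $P(\hat j=j_*)$ over the class tends to 1.

Finally, we state the hardness assumption. For an integer $d$ and $0<\zeta<1$, put

$$
s=\sqrt{4d+\zeta^2},\qquad a=\frac{2\sqrt{2\pi d}}{s^2}.
$$

For a unit vector $\boldsymbol w\in\mathbb R^d$, let $\mathcal H(\boldsymbol w,\zeta)$ be the distribution of

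$$
(az+e)\,\boldsymbol w+(\boldsymbol I_d-\boldsymbol w\boldsymbol w')\,\boldsymbol g. \tag{2}
$$

Here $z$, $e$ and $\boldsymbol g$ are independent, $P(z=i)\propto\exp(-\pi i^2/s^2)$ for $i\in\mathbb Z$, $e\sim N(0,\zeta^2/s^2)$, and $\boldsymbol g\sim N_d(\boldsymbol 0,\boldsymbol I_d)$. This is the homogeneous continuous learning with errors distribution of Bruna *et al.* (2021), with their parameters $(\beta,\gamma)=(\zeta,2\sqrt d)$, rescaled by $\sqrt{2\pi}$.

The problem $\mathrm{hCLWE}(d,\zeta)$ is to decide whether independent observations come from $N_d(\boldsymbol 0,\boldsymbol I_d)$, or from $\mathcal H(\boldsymbol w,\zeta)$ with one uniformly random $\boldsymbol w$. The advantage of a test is its power minus its size.

**Assumption H.** For every constant $K>0$, no randomized algorithm running in time polynomial in $d$ has advantage at least an inverse polynomial in $d$ for $\mathrm{hCLWE}(d,d^{-K})$ for all large $d$.

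Bruna *et al.* (2021, sections 3 and 4) proved that, if Assumption H fails, then polynomial-time quantum algorithms approximate the lattice problems GapSVP and SIVP within polynomial factors on every lattice. As in that paper, real numbers are represented with polynomially many bits, and exponentially small rounding errors are ignored.

## 3 Main Results

We begin with the hard populations. Fix an $n\times n$ orthogonal matrix $\boldsymbol H$ whose first column is constant within groups and orthogonal to $\boldsymbol 1_n$. Let $\boldsymbol u\in\mathbb R^p$ be a unit vector, and let $0<\sigma<1$ and $0<\delta_0\le1$. Denote by $Q_{\boldsymbol u}$ the distribution of an $n\times p$ matrix with independent normal rows of covariance

$$
\boldsymbol\Sigma_{\boldsymbol u}=\boldsymbol I_p-(1-\sigma^2)\boldsymbol u\boldsymbol u',
$$

where the first row has mean $\sigma\sqrt{n\delta_0}\,\boldsymbol u'$ and the other rows have mean zero. Its properties are as follows (the proof is given in Appendix A).

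**Lemma 3.1.** *If $\boldsymbol Y\sim Q_{\boldsymbol u}$, then $\boldsymbol X=\sigma^{-1}\boldsymbol H\boldsymbol Y$ follows the CDA model, and the following hold.*

(i) *A1 is satisfied, $j_*=\{l\mid u_l\ne0\}$, and every redundant variable is uncorrelated with all other variables.*

(ii) *$\delta-\delta_{\omega\setminus\{l\}}\ge\delta_0u_l^2/(\sigma^2+u_l^2)$ for every $l$.*

(iii) *For any unit vector $\tilde{\boldsymbol u}$, the total variation distance between $Q_{\boldsymbol u}$ and $Q_{\tilde{\boldsymbol u}}$ is at most $\sqrt n\,\|\boldsymbol u-\tilde{\boldsymbol u}\|/\sigma$.*

Let $d=d_n$ be integers with $d\to\infty$ and $d\le n^{1/4}$. We use two settings, each with an auxiliary integer $k$:

**S1.** $0\le m=n-p\le n/4$, $\quad k=m+d$, $\quad\sigma^2=(2m+d-1)/(n-1)$, $\quad\delta_0=1/d$.

**S2.** $p=n+d-2$, $\quad k=d$, $\quad\sigma=n^{-2}$, $\quad\delta_0=1$.

Put $f=n-1-(p-k)$. Thus $f=2m+d-1\le2k$ in S1, and $f=1$ in S2.

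Suppose that we are given a $d$-dimensional subspace $L_0\subset\mathbb R^p$ that contains an unknown $\boldsymbol u$. We build an $n\times p$ matrix $\boldsymbol Y$ in five steps, using fresh randomness in each.

1. Add to $L_0$ a uniformly random $(k-d)$-dimensional subspace of $L_0^\perp$. Call the sum $L$.
2. Let the columns of $\boldsymbol O$ be a uniformly random orthonormal basis of $L^\perp$. Let $\boldsymbol S$ be the square root of a $W_{p-k}(p-1,\boldsymbol I)$ matrix. Put $\boldsymbol Y_2=\boldsymbol S\boldsymbol O'$.
3. Let $\boldsymbol Y_3$ be an $f\times p$ matrix of independent standard normal variables.
4. Draw a uniform unit vector $\boldsymbol h\in L_0$, a uniform number $\rho\in[0,n]$, and $\boldsymbol g\sim N_p(\boldsymbol 0,\boldsymbol I_p)$. Put $\boldsymbol y_1=\rho\boldsymbol h+\boldsymbol O\boldsymbol O'\boldsymbol g$.
5. Draw a uniform $(n-1)\times(n-1)$ orthogonal matrix $\boldsymbol R$. The first row of $\boldsymbol Y$ is $\boldsymbol y_1'$, and the remaining rows are $\boldsymbol R(\boldsymbol Y_2',\boldsymbol Y_3')'$.

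The rows of step 2 are orthogonal to $\boldsymbol u$, while those of step 3 have unit variance along $\boldsymbol u$. Step 5 spreads this variance over all rows, which allows $n$ to exceed $p$. Step 4 creates the group difference, because a random direction of $L_0$ has squared correlation of order $1/d$ with $\boldsymbol u$.

The output does not have the distribution $Q_{\boldsymbol u}$. It does, however, contain $Q_{\boldsymbol u}$ with inverse polynomial weight in the following sense (the proof is given in Appendix B).

**Lemma 3.2.** *Assume S1 or S2, and let $L_0$ be uniformly distributed over the $d$-dimensional subspaces containing $\boldsymbol u$. Then, for large $n$ and every measurable $\phi$ with values in $[0,1]$,*

$$
E[\phi(\boldsymbol Y)]\ \ge\ n^{-8}\left\{\int\phi\,dQ_{\boldsymbol u}-o(1)\right\},
$$

*where the $o(1)$ term depends on neither $\boldsymbol u$ nor $\phi$.*

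This weight suffices, because a correctly selected model can be verified. We obtain the following reduction, which needs no hardness assumption (the proof is given in Appendix C).

**Theorem 3.1.** *Suppose that $d\to\infty$, $d\le n^{1/4}$ and $3n/4\le p\le n^{O(1)}$. Put $m=\max(n-p,0)$, $t=n/(8\sqrt d)$ and*

$$
\tau=\begin{cases}\{12(m+d)d^2\log n\}^{-1}&(p<n+d-2),\\ 1/2&(p\ge n+d-2).\end{cases}
$$

*Suppose that a method satisfies $\inf_{\mathcal P(\tau,t)}P(\hat j=j_*)\ge\eta_0$ for a constant $\eta_0>0$ and all large $n$. Then there is a test for $\mathrm{hCLWE}(d,n^{-5})$ with advantage at least $n^{-9}$ for all large $n$. It uses at most $2n$ observations, one call to the method, and $n^{O(1)}$ further operations.*

**Corollary 3.1.** *Suppose that Assumption H holds, $0<\varepsilon<1$ is fixed, and $3n/4\le p\le n^{O(1)}$. No polynomial-time method, even a randomized one, is consistent over $\mathcal P(\tau,n^{1-\varepsilon})$ in either of the following cases:*

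(i) *$\tau=n^{-\varepsilon}/\{1+\max(n-p,0)\}$;*

(ii) *$\tau=1/2$ and $p\ge n+n^{\varepsilon}$.*

*In fact, its worst-case probability of selecting $j_*$ has lower limit zero.*

*Proof.* Decreasing $\varepsilon$ strengthens both statements, so we may assume that $1/\varepsilon$ is an integer. Given $d$, put $n=d^{4/\varepsilon}$. For large $d$, we have

$$
12(m+d)d^2\log n\le(1+m)n^{\varepsilon},\qquad \frac{n}{8\sqrt d}\ge n^{1-\varepsilon},\qquad n^{\varepsilon}\ge d.
$$

Hence the class in Theorem 3.1 is contained in the class considered here. If the lower limit were positive, Theorem 3.1 would give a polynomial-time test for $\mathrm{hCLWE}(d,d^{-20/\varepsilon})$ with advantage $d^{-36/\varepsilon}$. This contradicts Assumption H. □

## 4 Comparison with upper bounds

In this section, we show that Corollary 3.1 is nearly attained by the KOO method, and that it is not caused by a lack of information in the data. Both theorems are proved in Appendix D. The first is a direct extension of the argument of Oda *et al.* (2019).

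**Theorem 4.1.** *If $(n-p)\beta/\log n\to\infty$ and $\beta/\tau\to0$, then $\hat j_{\rm KOO}$ is consistent over $\mathcal P(\tau)$.*

**Theorem 4.2.** *Suppose that $t\le n$ and $p\le n+t/2$. If*

$$
\frac{n\beta}{(n/t)^{14}\log n}\to\infty\quad\text{and}\quad\frac\beta\tau\to0,
$$

*then $\hat j_{\rm EX}$ is consistent over $\mathcal P(\tau,t)$.*

Table 1 follows from these theorems and Corollary 3.1, with a suitable choice of $\beta$.

**Table 1:** Consistency over $\mathcal P(\tau,n^{1-\varepsilon})$, for $0<\kappa<1$ and $0<\varepsilon<\min(\kappa,1/15)$

| Dimension | KOO method | Every polynomial-time method, under Assumption H | Exhaustive method |
|---|---|---|---|
| $n-p=\lfloor n^{\kappa}\rfloor$ | consistent if $\tau\ge n^{-\kappa+\varepsilon}$ | inconsistent if $\tau\le n^{-\kappa-\varepsilon}/2$ | consistent if $\tau\ge n^{-1+15\varepsilon}$ |
| $n^{\varepsilon}\le p-n\le n^{1-\varepsilon}/2$ | not defined | inconsistent even for $\tau=1/2$ | consistent if $\tau\ge n^{-1+15\varepsilon}$ |

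We note two further consequences.

- For a fixed gap, a bounded distance and any number of true variables, the condition $p/n\to c<1$ can be weakened to $(n-p)/\log n\to\infty$. Under Assumption H, no polynomial-time method extends this range to $p\ge n+n^{\varepsilon}$.
- Suppose that, for some $\gamma>0$, no test running in time $\exp(d^{\gamma})$ has advantage $\exp(-d^{\gamma})$ for $\mathrm{hCLWE}(d,\zeta)$ when $\zeta\ge\exp(-d^{\gamma})$. Under this stronger assumption, we may take $d=\lceil(\log n)^{2/\gamma}\rceil$ in Theorem 3.1. Every factor $n^{\varepsilon}$ in Corollary 3.1 then becomes a power of $\log n$.

## 5 Conclusions

Under Assumption H, we have shown that the factor $n-p$ in the rate of the KOO method is shared, up to $n^{\varepsilon}$, by every polynomial-time method when the number of true variables may diverge. This remains true when the redundant variables are independent noise and far outnumber $n-p$. The degrees of freedom that these variables occupy can be recovered by an exhaustive search, but not in polynomial time.

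Two questions are not settled here. First, in S1 and S2 the fraction of redundant variables is only of order $d^{-1/2}$, and we do not know the best polynomial-time rate when, for example, $\#(j_*)\le p/2$. Second, our bounds determine exponents, so they do not determine the best constant when $p/n\to c<1$.

## Appendix

We use the following standard bounds, valid for $x>0$ and $0<\eta<1$:

$$
P(\chi^2(\nu)\ge x)\le2^{\nu/2}e^{-x/4},\qquad
P(\chi^2(\nu)\le\eta\nu)\le(\eta e^{1-\eta})^{\nu/2}\le(e\eta)^{\nu/2}. \tag{3}
$$

We also use that, if $\boldsymbol V\sim W_r(N,\boldsymbol I_r)$ with $N\ge r$ is independent of $\boldsymbol x\neq\boldsymbol 0$, then

$$
\|\boldsymbol x\|^2/(\boldsymbol x'\boldsymbol V^{-1}\boldsymbol x)\sim\chi^2(N-r+1). \tag{4}
$$

The letters $c$ and $C$ denote positive constants that depend at most on $q$.

### A Proof of Lemma 3.1

The rows of $\boldsymbol X$ are independent with covariance

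$$
\boldsymbol\Sigma=\sigma^{-2}(\boldsymbol I_p-\boldsymbol u\boldsymbol u')+\boldsymbol u\boldsymbol u'.
$$

The mean of $\boldsymbol X$ is the first column of $\boldsymbol H$ multiplied by $\sqrt{n\delta_0}\,\boldsymbol u'$. It is therefore constant within groups, and $\boldsymbol\Omega=\delta_0\boldsymbol u\boldsymbol u'$. It follows that $\lambda_{\min}(\boldsymbol\Sigma)=1$ and $\delta=\delta_0$. The formula for a partitioned inverse gives

$$
\delta-\delta_{\omega\setminus\{l\}}
=\frac{(\boldsymbol\Sigma^{-1}\boldsymbol\Omega\boldsymbol\Sigma^{-1})_{ll}}{(\boldsymbol\Sigma^{-1})_{ll}}
=\frac{\delta_0u_l^2}{\sigma^2+(1-\sigma^2)u_l^2}. \tag{A.1}
$$

If $u_l=0$, the $l$-th row of $\boldsymbol\Sigma$ vanishes off the diagonal. This proves (i) and (ii).

For (iii), note that $|\boldsymbol\Sigma_{\boldsymbol u}|=|\boldsymbol\Sigma_{\tilde{\boldsymbol u}}|$ and

$$
\mathrm{tr}(\boldsymbol\Sigma_{\boldsymbol u}^{-1}\boldsymbol\Sigma_{\tilde{\boldsymbol u}})-p
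=\sigma^{-2}(1-\sigma^2)^2\{1-(\boldsymbol u'\tilde{\boldsymbol u})^2\}
\le\sigma^{-2}\|\boldsymbol u-\tilde{\boldsymbol u}\|^2 .
$$

The means contribute at most $n\|\boldsymbol u-\tilde{\boldsymbol u}\|^2/2$ to the Kullback–Leibler divergence. The whole divergence is thus at most $n\sigma^{-2}\|\boldsymbol u-\tilde{\boldsymbol u}\|^2$, and Pinsker's inequality completes the proof. □

### B Proof of Lemma 3.2

We show that the distribution of $\boldsymbol Y$ differs from $Q_{\boldsymbol u}$ only through three scalars, and then compare their densities.

Write $\boldsymbol h=\theta\boldsymbol u+\sqrt{1-\theta^2}\,\boldsymbol v$, where $\boldsymbol v$ is a unit vector in $L_0\cap\boldsymbol u^\perp$. The variable $\theta$ is independent of $(\boldsymbol O,\boldsymbol v)$. Its density on $[-1,1]$ is $c_d(1-\theta^2)^{(d-3)/2}$, where $c_d\ge1/2$. Put

$$
\xi_1=\rho\theta,\qquad \xi_2=\rho\sqrt{1-\theta^2},\qquad \xi_3=\|\boldsymbol Y_3\boldsymbol u\|,\qquad \boldsymbol\psi=\boldsymbol Y_3\boldsymbol u/\xi_3 .
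$$

With $\boldsymbol P=\boldsymbol I_p-\boldsymbol u\boldsymbol u'$, we have

$$
\boldsymbol y_1=\xi_1\boldsymbol u+\xi_2\boldsymbol v+\boldsymbol O\boldsymbol O'\boldsymbol g,\qquad
\begin{pmatrix}\boldsymbol Y_2\\ \boldsymbol Y_3\end{pmatrix}
=\begin{pmatrix}\boldsymbol S\boldsymbol O'\\ \boldsymbol Y_3\boldsymbol P\end{pmatrix}
+\xi_3\begin{pmatrix}\boldsymbol 0\\ \boldsymbol\psi\end{pmatrix}\boldsymbol u'. \tag{B.1}
$$

Thus $\boldsymbol Y=\Phi(\boldsymbol\xi,\Upsilon)$ for a fixed map $\Phi$, where

$$
\Upsilon=(\boldsymbol O,\boldsymbol v,\boldsymbol S,\boldsymbol g,\boldsymbol Y_3\boldsymbol P,\boldsymbol\psi,\boldsymbol R)
$$

is independent of $\boldsymbol\xi=(\xi_1,\xi_2,\xi_3)$. Moreover, $\xi_3\sim\chi(f)$ is independent of $(\xi_1,\xi_2)$.

Let $\boldsymbol\xi^*$ be independent of $\Upsilon$ and have independent components

$$
\xi_1^*\sim N(\sigma\sqrt{n\delta_0},\sigma^2),\qquad \xi_2^*\sim\chi(k-1),\qquad \xi_3^*/\sigma\sim\chi(n-1).
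$$

First, we show that

$$
\Phi(\boldsymbol\xi^*,\Upsilon)\sim Q_{\boldsymbol u}. \tag{B.2}
$$

The distribution of $(\boldsymbol O,\boldsymbol v)$ is invariant under all orthogonal maps that fix $\boldsymbol u$. Hence $(\boldsymbol O,\boldsymbol v)$ is a uniform orthonormal $(p-k+1)$-frame of the $(p-1)$-dimensional space $\boldsymbol u^\perp$. By the polar decomposition of a normal matrix, $\boldsymbol S\boldsymbol O'$ has independent $N_p(\boldsymbol 0,\boldsymbol P)$ rows.

Given $(\boldsymbol O,\boldsymbol S)$, the vector $\boldsymbol v$ is uniform on the unit sphere of the $(k-1)$-dimensional space $L\cap\boldsymbol u^\perp$. The conditional distribution of $\xi_2^*\boldsymbol v+\boldsymbol O\boldsymbol O'\boldsymbol g$ is therefore $N_p(\boldsymbol 0,\boldsymbol P)$. So, with $\boldsymbol\xi^*$ in place of $\boldsymbol\xi$, the components in $\boldsymbol u^\perp$ of the $n$ rows in (B.1) are independent $N_p(\boldsymbol 0,\boldsymbol P)$ vectors. This remains true after step 5, conditionally on $(\boldsymbol R,\boldsymbol\psi,\xi_1^*,\xi_3^*)$.

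The components along $\boldsymbol u$ are functions of these conditioning variables. They are $\xi_1^*$ and the independent vector $\xi_3^*\boldsymbol R(\boldsymbol 0',\boldsymbol\psi')'\sim N_{n-1}(\boldsymbol 0,\sigma^2\boldsymbol I_{n-1})$. This proves (B.2).

Next, let $\mathcal E$ be the set of $\boldsymbol x\in\mathbb R\times(0,\infty)^2$ satisfying

$$
x_1^2\le\frac{10k}{d},\qquad \frac k2\le x_2^2\le2k,\qquad
\begin{cases}|x_3/\sqrt f-1|\le\sqrt{n^{-1}\log n}&\text{in S1},\\ x_3\le1&\text{in S2}.\end{cases}
$$

In S1, we have $\sigma^2=f/(n-1)$ and $n\delta_0\to\infty$. With probability tending to 1, this gives $(\xi_1^*)^2\le4\sigma^2n/d\le10k/d$. In S2, $\xi_1^*$ and $\xi_3^*$ tend to zero in probability. The remaining conditions follow from Chebyshev's inequality. Hence $P(\boldsymbol\xi^*\in\mathcal E)\to1$.

Finally, we compare the densities on $\mathcal E$. By Stirling's formula, the density $\varphi_\nu$ of $\chi(\nu)$ satisfies $\sup\varphi_\nu\le C$ and $\varphi_\nu(\sqrt\nu)\ge c$ for all $\nu\ge1$. The density of $\boldsymbol\xi^*$ is therefore at most $C\sigma^{-2}\le Cn^4$.

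On $\mathcal E$, the radius $r=(x_1^2+x_2^2)^{1/2}$ is at most $n$. A change of variables shows that the density of $(\xi_1,\xi_2)$ there is

$$
\frac{c_d}{nr}\left(1+\frac{x_1^2}{x_2^2}\right)^{-(d-2)/2}
\ge\frac1{2n^2}\exp\left(-\frac{dx_1^2}{2x_2^2}\right)\ge\frac{e^{-10}}{2n^2}.
$$

In S1, write $x_3=\sqrt f(1+y)$. Since $|y|\le1/2$ and $fy^2\le\log n$, we obtain

$$
\varphi_f(x_3)=\varphi_f(\sqrt f)\,(1+y)^{f-1}e^{-f(y+y^2/2)}
\ge c\,e^{-|y|-3fy^2/2}\ge c\,n^{-3/2}.
$$

In S2, we have $\varphi_1(x_3)\ge c$. Thus, on $\mathcal E$, the density of $\boldsymbol\xi$ is at least $cn^{-15/2}\ge n^{-8}$ times that of $\boldsymbol\xi^*$. Consequently,

$$
E[\phi(\boldsymbol Y)]\ge n^{-8}\left\{E[\phi(\Phi(\boldsymbol\xi^*,\Upsilon))]-P(\boldsymbol\xi^*\notin\mathcal E)\right\},
$$

and (B.2) completes the proof. □

### C Proof of Theorem 3.1

If $p<n+d-2$, put $p_0=\min(p,n)$ and use S1 in dimension $p_0$. Otherwise, put $p_0=n+d-2$ and use S2. Let $\zeta=n^{-5}$, and let $\boldsymbol A$ be the $p_0\times d$ matrix whose rows are the observations to be tested.

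The test proceeds as follows.

1. Construct $\boldsymbol Y$ from the column space $L_0$ of $\boldsymbol A$.
2. Append $p-p_0$ independent standard normal columns to $\sigma^{-1}\boldsymbol H\boldsymbol Y$, and apply the selection method.
3. Put $J=\{1,\dots,p_0\}\setminus\hat j$, and let $\boldsymbol A_J$ consist of the rows of $\boldsymbol A$ indexed by $J$.
4. Reject normality if $\#(J)\ge3d$ and the smallest singular value satisfies $s_{\min}(\boldsymbol A_J)\le n^{-3}$.

First, we bound the size. Deleting rows cannot increase $s_{\min}$. Rejection therefore implies $s_{\min}(\boldsymbol A_I)\le n^{-3}$ for some $I$ with $\#(I)=3d$. For fixed $I$, we have $s_{\min}(\boldsymbol A_I)^{-2}\le\mathrm{tr}\{(\boldsymbol A_I'\boldsymbol A_I)^{-1}\}$. By (4), this trace is a sum of $d$ reciprocals of $\chi^2(2d+1)$ variables. By (3), the size is at most

$$
(2n)^{3d}\,d\,P\{\chi^2(2d+1)\le dn^{-6}\}\le d\,(8e\,n^{-3})^d\le n^{-10} \tag{C.1}
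$$

for large $n$.

Next, we bound the power. By (2), $\boldsymbol A\boldsymbol w=a\boldsymbol z+\boldsymbol e$, where $\boldsymbol z\in\mathbb Z^{p_0}$ and $\boldsymbol e\in\mathbb R^{p_0}$ have independent coordinates. The normalizing constant $\sum_{i\in\mathbb Z}\exp(-\pi i^2/s^2)$ lies between $s-1$ and $s+1$. Therefore, for large $d$,

$$
\frac1{3\sqrt d}\le P(z_l=0)\le\frac12,\qquad P(|z_l|>x)\le2\exp(-\pi x^2/s^2).
$$

The last bound uses $(x+i)^2\ge x^2+i^2$ for $x,i\ge0$. Since $s^2\le5d$ and $3n/4\le p_0\le2n$, the following hold with probability tending to 1:

$$
\boldsymbol z\ne\boldsymbol 0,\qquad \#\{l\mid z_l=0\}\ge t,\qquad \max_lz_l^2\le5d\log n,\qquad \|\boldsymbol e\|\le\frac{2\sqrt{p_0}\,\zeta}{s}. \tag{C.2}
$$

Condition on $\boldsymbol w$ and on values of $(\boldsymbol z,\boldsymbol e)$ satisfying (C.2). Put

$$
\boldsymbol u=\frac{\boldsymbol z}{\|\boldsymbol z\|},\qquad \tilde{\boldsymbol u}=\frac{a\boldsymbol z+\boldsymbol e}{\|a\boldsymbol z+\boldsymbol e\|}.
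$$

Every nonzero coordinate of $\boldsymbol u$ satisfies $u_l^2\ge(5p_0d\log n)^{-1}$. In S1, this gives

$$
\frac{\sigma^2}{u_l^2}\le\frac{2k}{n-1}\cdot5p_0d\log n\le11kd\log n,
$$

so the gap in Lemma 3.1 is at least $(12kd^2\log n)^{-1}=\tau$. In S2, we have $\sigma^2\le u_l^2$, so the gap is at least $1/2$. The appended columns change neither the gap nor the true model, and they preserve A1 and A3. The populations generated by $Q_{\boldsymbol u}$ thus belong to $\mathcal P(\tau,t)$. Under $Q_{\boldsymbol u}$, the method therefore returns $\{l\mid z_l\neq0\}$ with probability at least $\eta_0$.

Since $a\ge1/s$ and $\|\boldsymbol z\|\ge1$, we have

$$
\|\tilde{\boldsymbol u}-\boldsymbol u\|\le\frac{2\|\boldsymbol e\|}{a\|\boldsymbol z\|}\le4\sqrt{p_0}\,\zeta .
$$

By Lemma 3.1 (iii) and $\sigma\ge n^{-2}$, replacing $Q_{\boldsymbol u}$ by $Q_{\tilde{\boldsymbol u}}$ changes the above probability by $O(n^{-2})$.

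Conditionally, $\boldsymbol A(\boldsymbol I_d-\boldsymbol w\boldsymbol w')$ still has independent $N_d(\boldsymbol 0,\boldsymbol I_d-\boldsymbol w\boldsymbol w')$ rows. Hence $L_0$ is uniform over the $d$-dimensional subspaces containing $\tilde{\boldsymbol u}$. By Lemma 3.2, the test obtains $J=\{l\mid z_l=0\}$ with conditional probability at least $n^{-8}\{\eta_0-o(1)\}$. In that case,

$$
\#(J)\ge t\ge3d,\qquad \|\boldsymbol A_J\boldsymbol w\|\le\|\boldsymbol e\|\le n^{-3},
$$

and the test rejects. Its power is therefore at least $n^{-8}\{\eta_0-o(1)\}$. Together with (C.1), this proves Theorem 3.1. □

### D Proofs of Theorems 4.1 and 4.2

#### D.1 Lemma D.1 and its proof

**Lemma D.1.** *Suppose that $\delta\le1$, $l\in j$, $\nu=n-\#(j)-q>2$ and $0<\beta,\tau\le1$. Put $j'=j\setminus\{l\}$.*

(i) *If $\delta_j=\delta_{j'}$, then $P\{F(l\,|\,j)>\beta\}\le Ce^{-c\nu\beta}$.*

(ii) *If $\delta_j-\delta_{j'}\ge\tau$, then $P\{F(l\,|\,j)\le c\tau\}\le Ce^{-c\nu\tau}$.*

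*Proof.* We apply Lemmas C.1 and C.2 of Oda *et al.* (2019) to the variables in $j$. They give $F(l\,|\,j)=s_h/s_e$, where

$$
s_e\sim\chi^2(\nu),\qquad s_h\,|\,\boldsymbol U,\boldsymbol Z\sim\chi^2(q;\lambda),\qquad
\lambda=\boldsymbol\theta'\{\boldsymbol I_q+\boldsymbol Z(\boldsymbol U'\boldsymbol U)^{-1}\boldsymbol Z'\}^{-1}\boldsymbol\theta .
$$

Here $\boldsymbol U$ and $\boldsymbol Z$ are independent matrices of sizes $(n-q-1)\times\#(j')$ and $q\times\#(j')$. Their entries are independent normal variables with unit variance, and

$$
E[\boldsymbol U]=\boldsymbol 0,\qquad \|E[\boldsymbol Z]\|_F^2=n\delta_{j'}\le n,\qquad \|\boldsymbol\theta\|^2=n(\delta_j-\delta_{j'}).
$$

For (i), we have $\lambda=0$. It suffices to apply (3) to the events $s_e<\nu/2$ and $s_h>\nu\beta/2$.

For (ii), apply (4) to each row of $\boldsymbol Z$. By (3), outside an event of probability $Ce^{-c\nu}$ we have

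$$
\|\boldsymbol Z\|_F^2\le Cn,\qquad \mathrm{tr}\{\boldsymbol Z(\boldsymbol U'\boldsymbol U)^{-1}\boldsymbol Z'\}\le Cn/\nu,\qquad s_e\le2\nu .
$$

Then $\lambda\ge n\tau/(1+Cn/\nu)\ge c\nu\tau$. The normal tail bound gives $P(s_h<\lambda/4\,|\,\boldsymbol U,\boldsymbol Z)\le e^{-\lambda/8}$, and (ii) follows. □

#### D.2 Proof of Theorem 4.1

Apply Lemma D.1 with $j=\omega$. Since $\beta\le c\tau$ for large $n$, the error probability is at most $Cp\exp\{-c(n-p-q)\beta\}$, which tends to zero. □

#### D.3 Proof of Theorem 4.2

For large $n$, the assumptions imply $p\ge t\ge n^{13/14}$, and they also imply $t\tau/\log n\to\infty$. A model with $i=p-\#(j)\ge t$ has

$$
\nu=n-\#(j)-q\ge i-t/2-q\ge i/3 .
$$

For $l\in j_*$, we have $\delta_{j_*}-\delta_{j_*\setminus\{l\}}\ge\delta-\delta_{\omega\setminus\{l\}}\ge\tau$. By Lemma D.1 (ii), $j_*$ satisfies (1) with probability tending to 1.

It remains to exclude all $j\ne j_*$ with $\#(j_*)\le\#(j)\le p-t$. For such a model, $r=\#(j\setminus j_*)$ satisfies $r\ge1$ and $\#(j_*\setminus j)\le r$.

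Apply an orthogonal transformation to the rows of $\boldsymbol X$ and discard the row corresponding to the overall mean. This gives an $(n-1)\times p$ matrix $\tilde{\boldsymbol X}$ whose first $q$ rows are the between-groups contrasts. By A3 and the first equality in (A.1), a redundant variable has the same mean in all groups. Since $F$ is invariant under rescaling of the variables, we may assume that the redundant columns of $\tilde{\boldsymbol X}$ are independent standard normal vectors, independent of the other columns. With probability tending to 1, all of them have squared length at most $2n$. Call this event $\mathcal N$.

Regress $\boldsymbol E=(\boldsymbol I_q,\boldsymbol 0)'$ on the columns $\tilde{\boldsymbol X}_j$. Let $\boldsymbol V_j$ be the residual matrix of sums of squares and products, let $\boldsymbol b_l'$ be the row of coefficients of variable $l$, and put $\boldsymbol K=(\tilde{\boldsymbol X}_j'\tilde{\boldsymbol X}_j)^{-1}$. The identities

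$$
|\boldsymbol V_j|=\frac{|\boldsymbol W_{jj}|}{|\boldsymbol T_{jj}|},\qquad
\boldsymbol V_{j\setminus\{l\}}=\boldsymbol V_j+\frac{\boldsymbol b_l\boldsymbol b_l'}{K_{ll}}
$$

give $K_{ll}F(l\,|\,j)=\boldsymbol b_l'\boldsymbol V_j^{-1}\boldsymbol b_l$. On $\mathcal N$, we have $K_{ll}\ge1/(2n)$ for redundant $l$. Hence, on $\mathcal N$, condition (1) implies

$$
D_j:=\sum_{l\in j\setminus j_*}\boldsymbol b_l'\boldsymbol V_j^{-1}\boldsymbol b_l>\frac{r\beta}{2n}. \tag{D.1}
$$

We now bound $D_j$. Condition on the columns in $j\cap j_*$ and project onto their orthogonal complement, which has dimension $\nu+q-1+r$. The redundant columns in $j$ become a standard normal matrix $\boldsymbol G$ with $r$ columns, and the projection of $\boldsymbol E$ has rank $q$ almost surely.

The statistic $D_j$ depends on this projection only through its column space, and it is invariant under a common rotation. Its distribution is therefore unchanged if we replace the projection by a standard normal matrix independent of $\boldsymbol G$.

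After this replacement, $\boldsymbol V_j\sim W_q(\nu+q-1,\boldsymbol I_q)$. Given $\boldsymbol G$, each column of the $r\times q$ coefficient matrix $\boldsymbol B$ is $N_r(\boldsymbol 0,(\boldsymbol G'\boldsymbol G)^{-1})$. By (4), the squared length of each such column is a ratio $\chi^2(r)/\chi^2(\nu+q)$, and each diagonal entry of $\boldsymbol V_j^{-1}$ is the reciprocal of a $\chi^2(\nu)$ variable. Since $D_j\le\|\boldsymbol B\|_F^2\,\mathrm{tr}(\boldsymbol V_j^{-1})$, the bounds (3) give, for $0<\eta<1$,

$$
P\left\{D_j>\frac{16q^2r\log p}{(\eta\nu)^2}\right\}\le q\,2^{r/2}p^{-4r}+2q\,(e\eta)^{\nu/2}. \tag{D.2}
$$

Choose $\eta$ so that $e\eta=\{t/(e^2p)\}^6$. At most $p^r(p+1)^r$ competing models have a given value of $r$, and at most $(ep/t)^i$ have a given value of $i\ge t$. The sum of (D.2) over all competing models is therefore at most

$$
q\sum_{r\ge1}\left\{\frac{\sqrt2\,(p+1)}{p^{3}}\right\}^r+2q\sum_{i\ge t}e^{-i}\to0 .
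$$

Since $\nu\ge t/3$ and $p\le2n$, with probability tending to 1 every competing model satisfies

$$
D_j\le\frac{Cr\,(n/t)^{14}\log n}{n^2}.
$$

By the assumption on $\beta$, this contradicts (D.1) for large $n$. All bounds are uniform over $\mathcal P(\tau,t)$, which completes the proof. □
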